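# Maximizing supermodular functions on lattices with few irreducibles: exponential lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Supermodular functions given by an oracle can be maximized efficiently on distributive lattices and on powers of many fixed finite lattices. In both cases the running time is polynomial in the number $N$ of join- and meet-irreducible elements. We show that no such bound holds for all lattices. There are semimodular lattices on which $2^{\Omega(N)}$ queries are necessary, although each irreducible element interacts with only a bounded number of others, as in a power of a fixed lattice. This is optimal up to the constant in the exponent. We also show that, for nonnegative functions on complemented lattices, the best approximation ratio attainable with $N^{O(1)}$ queries is exactly $1/2$.

**Keywords:** supermodular function, lattices, irreducible elements, query complexity, expanders.

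**AMS subject classification:** 90C27, 68Q17, 06C10.

## 1 Introduction

Minimizing a submodular set function, or equivalently maximizing a supermodular one, takes polynomial time when the function is given by an oracle [8, 16]. The domain may be any suitably presented family of sets closed under union and intersection, that is, any finite distributive lattice.

For other lattices, one must first decide what the size of an instance is. Krokhin and Larose [9] raised this issue and proposed the problem SFM($\mathcal L$), where the domain is a power $\mathcal L^n$ of a fixed finite lattice and the size is $n$. They proved that tractability survives Mal'tsev products and homomorphic images, and asked about sublattices. Diamonds, which their constructions do not reach, were treated by Kuivinen [10] and by Fujishige et al. [5]. Recently, Mizutani [15] gave a strongly polynomial algorithm for products of finite modular lattices.

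A single parameter accounts for both the distributive case and the case of powers: the number of irreducible elements. This suggests looking for a common generalization, polynomial in that number. Our aim is to show that there is none, even very close to the known cases. The irreducibles of a lattice form a bipartite graph, and for $\mathcal L^n$ this graph has components of bounded size. If "bounded components" is weakened to "bounded degree", the query complexity can be fully exponential (Theorem 4.1). Without the degree bound, we determine the approximation threshold for nonnegative functions on complemented lattices (Theorem 5.2). Our hard lattices are not powers, so we claim no lower bound for SFM($\mathcal L$) itself.

The closest earlier lower bounds are those of Svitkina and Fleischer [17], which concern set functions under side constraints such as a lower bound on cardinality. Here there are no side constraints, and the whole lattice has a short description. We borrow the shape of our hard functions from [7, 17] and the indistinguishability argument from [4, 17]. What is new is the construction of lattices with few irreducibles on which such functions remain supermodular and still hide their maxima.

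## 2 Supermodularity, lattices, and tables

In this section we state the problem and recall its known tractable cases. All lattices are finite. We write $\sqsubseteq,\sqcap,\sqcup$ for the order and operations, and $\mathbf 0,\mathbf 1$ for the bounds. A real function $f$ on a lattice is *supermodular* if
$$f(x)+f(y)\le f(x\sqcap y)+f(x\sqcup y)$$
for all $x,y$, and *submodular* if $-f$ is supermodular. "Increasing" and "decreasing" are meant in the weak sense.

A lattice is *semimodular* if, whenever $y$ covers $x$, the element $y\sqcup u$ covers or equals $x\sqcup u$ for every $u$. It is *complemented* if every $x$ has an $x'$ with $x\sqcap x'=\mathbf 0$ and $x\sqcup x'=\mathbf 1$. An element is *join-irreducible* if it has exactly one lower cover, and *meet-irreducible* if it has exactly one upper cover.

**Definition 2.1** *The* table *of a lattice is the bipartite graph with the join-irreducibles on one side and the meet-irreducibles on the other, in which a join-irreducible $p$ is adjacent to a meet-irreducible $m$ if $p\not\sqsubseteq m$. Its* size *is its number of vertices, and its* degree *is its maximum degree.*

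This representation is classical [6, 13]; it is used as an input format in [2], for example. The table determines the lattice. If each element is named by the set of join-irreducibles below it, then both operations can be computed from the table in polynomial time. We study the following problem.

**Instance:** The table of a lattice $\mathcal K$, and an oracle for a supermodular function $f$ on $\mathcal K$.

**Goal:** Find an element of $\mathcal K$ on which $f$ is largest.

For a table of size $N$, exhaustive search uses at most $2^N$ queries. A *$\rho$-approximation algorithm on $\mathcal K$* is a randomized algorithm that, for every nonnegative supermodular $f$ on $\mathcal K$, returns with probability at least $1/2$ an element $x$ with $f(x)\ge\rho\max f$. Our lower bounds count only the worst-case number of queries. The algorithm may depend on $\mathcal K$ and may use unlimited computation.

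**Example 2.2** A distributive lattice is the lattice of down-sets of its join-irreducibles, whose order can be read from the table. So the problem is polynomial for distributive lattices [16]. The table of a direct product is the disjoint union of the tables of its factors. Hence, for fixed $\mathcal L$, the table of $\mathcal L^n$ has size $O(n)$ and degree $O(1)$. $\Box$

**Theorem 2.3 ([15])** *A rational-valued supermodular function on a product $\mathcal L_1\times\dots\times\mathcal L_n$ of modular lattices can be maximized with a number of queries and arithmetic operations polynomial in $\sum_i|\mathcal L_i|$.*

**Remark 2.4** The usual reduction for ring families [16] carries this result over to sublattices. Let $\mathcal L$ be modular, and let $\mathcal K\ni\mathbf 0$ be a sublattice of $\mathcal L^n$, given by its join-irreducible tuples. Suppose that a bound $|f|\le M$ is known. Let $h$ be the height function of $\mathcal L^n$, and let $x^\circ$ be the greatest element of $\mathcal K$ below $x$.

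The function $f+2Mh$ is increasing and supermodular on $\mathcal K$. Also $(x\sqcap y)^\circ=x^\circ\sqcap y^\circ$ and $(x\sqcup y)^\circ\sqsupseteq x^\circ\sqcup y^\circ$. Therefore $f(x^\circ)+2Mh(x^\circ)-2Mh(x)$ is supermodular on $\mathcal L^n$. If $x$ maximizes it, then $x^\circ$ maximizes $f$.

Our hard lattices will also be subsets of powers of a modular lattice, but they will be closed only under joins.

## 3 SFM and a construction on lattices

In this section we describe the construction and give a criterion for it to produce hard instances.

### 3.1 Locked powers

Let $\mathcal L$ be the lattice of subspaces of $V=\mathbb F_q^\ell$, and fix a nonzero proper subspace $W$. A *point* is a subspace of dimension 1, and a *hyperplane* is one of codimension 1. Write $[n]=\{1,\dots,n\}$. For $x\in\mathcal L^n$, put
$$\dim x=\sum_i\dim x_i,\qquad \operatorname{codim}x=\ell n-\dim x,\qquad S(x)=\{j: x_j\sqcap W\ne0\}.$$
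The *support* of $x$ is $\{i:x_i\neq0\}$. For a point $u$, let $u^{(i)}$ be the tuple with $u$ in coordinate $i$ and $0$ elsewhere.

**Definition 3.1** *A* key system *assigns to each $i\in[n]$ a nonempty family of subsets of $[n]$, called the* keys *of $i$. A set* opens *$i$ if it contains a key of $i$. Coordinate $i$ is* open in $x$ *if $S(x)$ opens $i$. The corresponding* locked power *is*
$$\mathcal K=\{x\in\mathcal L^n : x_i\sqsubseteq W\text{ for every } i \text{ that is not open in }x\}.$$

From now on, $\sqcap$ and $\sqcup$ applied to tuples are the operations of $\mathcal L^n$. Define $x^\circ$ by $x^\circ_i=x_i$ if $i$ is open in $x$, and $x_i^\circ=x_i\sqcap W$ otherwise.

**Lemma 3.2** *Let $\mathcal K$ be a locked power.*

1. *$\mathcal K$ contains $\mathbf 0$ and $\mathbf 1$, and is a lattice with join $x\sqcup y$ and meet $(x\sqcap y)^\circ$.*
2. *$\mathcal K$ is semimodular.*
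3. *Every join-irreducible of $\mathcal K$ has the form $w^{(i)}$ or $u^{(i)}\sqcup\bigsqcup_{j\in P}w_j^{(j)}$, where $u$ is a point, $w$ and the $w_j$ are points of $W$, and $P$ is a key of $i$.*
4. *Every meet-irreducible of $\mathcal K$ has the form $m^\circ$, where $m$ has a hyperplane in one coordinate $i$ and $V$ elsewhere. Its neighbours in the table all have $i$ in their support.*

**Proof:** (1) A coordinate open in $x$ is open in every $y\sqsupseteq x$, so $\mathcal K$ is closed under $\sqcup$. It clearly contains both bounds. Since $S(x^\circ)=S(x)$, we have $x^\circ\in\mathcal K$. If $y\in\mathcal K$ and $y\sqsubseteq x$, then a coordinate that is not open in $x$ is not open in $y$, whence $y\sqsubseteq x^\circ$. Thus $x^\circ$ is the greatest element of $\mathcal K$ below $x$, and (1) follows.

(2) Let $x\sqsubset y$ in $\mathcal K$. Choose $i$ and a point $u\sqsubseteq y_i$ with $u\not\sqsubseteq x_i$, taking $u\sqsubseteq W$ if this is possible for some $i$. Put $x'=x\sqcup u^{(i)}$. If $u\sqsubseteq W$, then $u^{(i)}\in\mathcal K$, so $x'\in\mathcal K$. Otherwise $S(x)=S(y)$ and $i$ is open in $y$, hence in $x$, and again $x'\in\mathcal K$. So $y$ covers $x$ in $\mathcal K$ exactly when $\dim y=\dim x+1$. Joining both with a third element cannot increase the difference of their dimensions.

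(3) All the listed tuples lie in $\mathcal K$. Let $x\in\mathcal K$ and let $u$ be a point of $x_i$. If $u\sqsubseteq W$, then $u^{(i)}$ is listed. Otherwise $S(x)$ contains a key $P$ of $i$. Choosing points $w_j\sqsubseteq x_j\sqcap W$ for $j\in P$ gives a listed tuple between $u^{(i)}$ and $x$. Hence $x$ is a join of listed tuples.

(4) Each $x\in\mathcal K$ is the meet in $\mathcal L^n$ of the tuples $m$ of the stated form above it. It is therefore the meet in $\mathcal K$ of the corresponding $m^\circ$. If $p\in\mathcal K$ and $p_i=0$, then $p\sqsubseteq m$, and so $p\sqsubseteq m^\circ$. $\Box$

### 3.2 Hiding a maximum

The next lemma is a lattice version of the functions $\min\{|X|,\ s+|X\setminus Z|,\ k\}$ used in [7, 17]. Its first part is well known for set functions [11].

**Lemma 3.3** *The following statements, and their order duals, hold on every lattice.*

1. *If $g,h$ are submodular and $g-h$ is increasing, then $\min\{g,h\}$ is submodular.*
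2. *If $a$ is increasing and submodular, then so is $\min\{a(x),\ s+a(x\sqcup z)-a(z),\ k\}$, for any element $z$ and reals $s,k$.*

**Proof:** For (1), only the case in which the minima at $x$ and $y$ come from different functions needs checking. There we have
$$g(x)+h(y)\ge g(x\sqcap y)+g(x\sqcup y)-(g-h)(y)\ge g(x\sqcap y)+h(x\sqcup y).$$

For (2), let $h(x)=s+a(x\sqcup z)-a(z)$. This function is increasing. It is submodular because $(x\sqcup z)\sqcap(y\sqcup z)\sqsupseteq(x\sqcap y)\sqcup z$. For $x\sqsubseteq y$, submodularity and monotonicity give $a(y)+a(x\sqcup z)\ge a(x)+a(y\sqcup z)$, so $a-h$ is increasing. Apply (1) to $a$ and $h$, and then to $\min\{a,h\}$ and the constant $k$. $\Box$

Fix a locked power $\mathcal K\subseteq\mathcal L^n$ and reals $0<k\le n$ and $s,t\ge0$. Let $a=\dim$. Let $b$ be a decreasing submodular function on $\mathcal L^n$ with $b\ge\operatorname{codim}$ and $b(\mathbf 1)=0$. For a tuple $z$ of hyperplanes, define
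$$
\begin{aligned}
A_z(x)&=a(x\sqcup z)-a(z), & a_z(x)&=\min\{a(x),\ s+A_z(x),\ k\},\\
B_z(x)&=b(x\sqcap z)-b(z), & b_z(x)&=\min\{b(x),\ t+B_z(x),\ k\},
\end{aligned}
$$
and put $f_z=2k-a_z-b_z$. Note that $A_z(x)=|\{i:x_i\not\sqsubseteq z_i\}|$. The definitions give
$$0\le f_z\le 2k,\qquad f_z(\mathbf 0)\ge k,\qquad f_z(\mathbf 1)\ge k,\qquad f_z(z)\ge 2k-s-t. \tag{1}$$
Call $z$ *admissible* if $z\in\mathcal K$ and $b_z(x^\circ)=b_z(x)$ for all $x\in\mathcal L^n$.

**Lemma 3.4** *If $z$ is admissible, then $f_z$ is supermodular on the lattice $\mathcal K$.*

**Proof:** By Lemma 3.3, $f_z$ is supermodular on $\mathcal L^n$. Since $a_z$ is increasing and $z$ is admissible, $f_z(u)\le f_z(u^\circ)$ for all $u$. Hence $f_z(x)+f_z(y)\le f_z((x\sqcap y)^\circ)+f_z(x\sqcup y)$. $\Box$

**Theorem 3.5** *Let $z$ be a random tuple of hyperplanes with independent coordinates, and let $\theta>0$ and $C\ge1$. Suppose that*

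1. *$z$ is admissible with probability at least $1/2$;*
2. *for each $x\in\mathcal K$, changing one coordinate of $z$ within its range changes $B_z(x)$ by at most $C$;*
3. *for each $x\in\mathcal K$,*
$$s+\mathbb E A_z(x)\ge\min\{a(x),k\}+\theta k,\qquad t+\mathbb E B_z(x)\ge\min\{b(x),k\}+\theta k.$$

*Then, for every randomized algorithm making at most $Q$ queries in $\mathcal K$, there is an admissible $z$ such that, given $f_z$, the algorithm returns an element of $\mathcal K$ of value greater than $k$ with probability at most*
$$4(Q+1)\exp\!\left(-\frac{2\theta^2k^2}{C^2n}\right).$$

**Proof:** Let $\eta$ denote the exponential factor, and put
$$f_*=2k-\min\{a,k\}-\min\{b,k\}.$$
Since $a,b\ge0$ and $a+b\ge \ell n\ge k$, we have $f_*\le k$.

McDiarmid's inequality [14] states that a function of $n$ independent variables, each affecting it by at most $C$, falls at least $\tau$ below its mean with probability at most $\exp(-2\tau^2/(C^2n))$. Apply it to $A_z(x)$ and $B_z(x)$ with $\tau=\theta k$. By condition (3), $\Pr[f_z(x)\ne f_*(x)]\le2\eta$ for each fixed $x\in\mathcal K$.

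Fix the coins of the algorithm and answer its queries by $f_*$, allowing at most $Q$ of them. The queries and the output, if there is one, form a set of at most $Q+1$ elements that does not depend on $z$. If $f_z=f_*$ on this set, then the run on $f_z$ is the same, and its output has value at most $k$. So the probability, over $z$ and the coins, that $z$ is admissible and the output has value greater than $k$ is at most $2(Q+1)\eta$. Conditioning on admissibility at most doubles this bound, and averaging gives the required $z$. $\Box$

## 4 SFM on tables of bounded degree

We now prove the main result.

**Theorem 4.1** *There are constants $c>0$ and $D$, and an infinite family of semimodular lattices with tables of degree at most $D$, with the following property. On a member whose table has size $N$, every $0.995$-approximation algorithm, and in particular every exact algorithm, makes at least $2^{cN}$ queries.*

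In view of (1), we need Theorem 3.5 with $s+t<k$. The keys will come from an expander. Expansion forces a small element of $\mathcal K$ to lie inside $W$ on almost all of its support, which allows $s\approx k/2$. It also lets us truncate $b$ locally at almost no cost, which makes $z$ admissible and allows $t\approx5k/11$.

**Proof:**

**Construction.** Fix a prime $p\equiv1\pmod4$ with $p>960^2$, and put $d=p+1$. By [12], there are infinitely many simple $d$-regular graphs whose adjacency eigenvalues, apart from one copy of $d$, have absolute value at most $2\sqrt p<d/480$. Take such a graph on $[n]$, with $n$ large, and let $\Gamma(i)$ be the neighbourhood of $i$.

Let $V=\mathbb F_2^3$ and let $W$ be a hyperplane. The keys of $i$ are the subsets of $\Gamma(i)$ of size $\lceil d/12\rceil$. Let $\mathcal K$ be the resulting locked power.

By Lemma 3.2, $\mathcal K$ is semimodular and has at most seven meet-irreducibles per coordinate. Each join-irreducible has its support in some set $\{i\}\cup\Gamma(i)$. So each involves at most $d+1$ coordinates, and each coordinate is involved in boundedly many of them. By Lemma 3.2(4), the table has size $N=O(n)$ and bounded degree.

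For $X\in\mathcal L$, let $e(X)=2-\dim(X\sqcap W)$. This function is decreasing. It is submodular because $(X\sqcap W)\sqcup(Y\sqcap W)\sqsubseteq(X\sqcup Y)\sqcap W$. Define
$$g_i(x)=\operatorname{codim}x_i+\frac4d\sum_{j\in\Gamma(i)}e(x_j),\qquad b(x)=\sum_{i=1}^n\min\Bigl\{g_i(x),\frac{22}3\Bigr\}.$$
Then $b$ is decreasing, and it is submodular by the dual of Lemma 3.3(1). Also $b\ge\operatorname{codim}$ and $b(\mathbf 1)=0$. Put
$$k=\lfloor n/48\rfloor,\qquad s=0.51k,\qquad t=0.48k.$$
Choose the $z_i$ independently and uniformly from the six hyperplanes other than $W$. Then $e(z_i)=1$ and $g_i(z)=5$ for all $i$, so $b(z)=5n$.

**Claim 1.** *Every such $z$ is admissible, and condition (2) of Theorem 3.5 holds with $C=5$.*

We have $S(z)=[n]$, so $z\in\mathcal K$. Let $x,u\in\mathcal L^n$. The tuples $x^\circ\sqcap u$ and $x\sqcap u$ have the same intersection with $W$ in every coordinate, and they agree in the coordinates open in $x$. So $g_i$ takes the same value on both when $i$ is open in $x$.

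If $i$ is not open in $x$, then more than $11d/12$ of its neighbours $j$ have $e(x_j)=2$. Thus $g_i(x)\ge22/3$, and the same holds on every tuple below $x$. It follows that $b(x^\circ\sqcap u)=b(x\sqcap u)$. Taking $u=\mathbf 1$ and $u=z$ gives admissibility.

Changing $z_j$ changes each of $\operatorname{codim}(x_j\sqcap z_j)$ and $e(x_j\sqcap z_j)$ by at most 1. Hence it changes $b(x\sqcap z)$ by at most 5, while $b(z)$ is unchanged.

Call a vertex *heavy* for $U\subseteq[n]$ if it has at least $d/12$ neighbours in $U$.

**Claim 2.** *If $|U|\le2k$, then at most $k/200$ vertices are heavy for $U$.*

Apply the adjacency matrix to the component of the indicator vector of $U$ orthogonal to the constants. The eigenvalue bound gives
$$\sum_i\left(\frac{|\Gamma(i)\cap U|}d-\frac{|U|}n\right)^2\le\frac{|U|}{480^2}.$$
Since $|U|/n\le1/24$, each heavy vertex contributes at least $1/24^2$. So there are at most $|U|/400\le k/200$ of them.

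We next record some one-coordinate averages. Let $Z$ be distributed as $z_i$, and put
$$\omega(X)=\operatorname{codim}X+4e(X),\qquad\alpha(X)=\Pr[X\not\sqsubseteq Z],\qquad\beta(X)=\mathbb E\,\omega(X\sqcap Z)-5.$$
A point of $W$ lies in two of the six possible $Z$, and any other point lies in three. A hyperplane $X\ne W$ equals one of them, meets one in a point of $W$, and meets four in a point outside $W$. This gives the following values.

| $X$ | $\dim X$ | $\alpha(X)$ | $\omega(X)$ | $\beta(X)$ |
|---|---|---|---|---|
| $0$ | 0 | 0 | 11 | 6 |
| point in $W$ | 1 | 2/3 | 6 | 13/3 |
| point outside $W$ | 1 | 1/2 | 10 | 11/2 |
| $W$ | 2 | 1 | 1 | 1 |
| other hyperplane | 2 | 5/6 | 5 | 7/2 |
| $V$ | 3 | 1 | 0 | 0 |

**Claim 3.** *For $x\in\mathcal K$, we have $\mathbb EA_z(x)\ge\frac12\min\{a(x),k\}-\frac k{400}$.*

Here $\mathbb EA_z(x)=\sum_i\alpha(x_i)$. Let $U$ be the support of $x$. If $|U|\ge2k$, the sum is at least $k$, because $\alpha(X)\ge1/2$ for $X\neq0$.

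Suppose $|U|<2k$. Every $i$ with $x_i\not\sqsubseteq W$ is open in $x$, and so is heavy for $U$. By Claim 2 there are at most $k/200$ such $i$. Now $\alpha(X)\ge\frac12\dim X$ for $X\sqsubseteq W$, and $\alpha(X)\ge\frac12\dim X-\frac12$ for all $X$. Summing over the coordinates proves the claim.

**Claim 4.** *For $x\in\mathcal L^n$, we have $\mathbb EB_z(x)\ge\frac6{11}\min\{b(x),k\}-\frac k{50}$.*

Let $U=\{i:x_i\ne V\}$, and suppose first that $|U|\le2k$. Put
$$\Delta_i=g_i(x\sqcap z)-5=\bigl(2-\dim(x_i\sqcap z_i)\bigr)+\frac4d\sum_{j\in\Gamma(i)}\bigl(1-\dim(x_j\sqcap z_j\sqcap W)\bigr).$$
Then $0\le\Delta_i\le6$ and $B_z(x)=\sum_i\min\{\Delta_i,7/3\}$.

The summands with $j\notin U$ vanish. So if $i$ is not heavy for $U$, then $\Delta_i\le2+4/12=7/3$. Truncation therefore affects at most $k/200$ terms, and lowers each by less than 4. Hence $B_z(x)\ge\sum_i\Delta_i-k/50$.

By regularity, $\sum_ig_i(y)=\sum_i\omega(y_i)$ for every $y$. The values above satisfy $\beta\ge\frac6{11}\omega$, so
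$$\mathbb E\sum_i\Delta_i=\sum_i\beta(x_i)\ge\frac6{11}\sum_ig_i(x)\ge\frac6{11}b(x).$$
This settles the case $|U|\le2k$.

If $|U|>2k$, replace coordinates of $x$ by $V$ to obtain $x'\sqsupseteq x$ with exactly $2k$ coordinates different from $V$. Then $B_z(x)\ge B_z(x')$ and $b(x')\ge\operatorname{codim}x'\ge k$. The first case, applied to $x'$, proves the claim.

Claims 3 and 4 give condition (3) of Theorem 3.5 with $\theta=1/200$, because
$$0.51-\tfrac12-\tfrac1{400}\ge\tfrac1{200},\qquad 0.48-\tfrac5{11}-\tfrac1{50}\ge\tfrac1{200}.$$
By (1) and Lemma 3.4, each $f_z$ is nonnegative and supermodular on $\mathcal K$, with maximum at least $1.01k$. Since $0.995\cdot1.01>1$, a $0.995$-approximation algorithm returns a value greater than $k$ with probability at least $1/2$. By Theorem 3.5, it makes $2^{\Omega(n)}$ queries. As $N=O(n)$, the theorem follows. $\Box$

**Remark 4.2** Large values play no role: $300d\cdot f_z$ takes integer values of size $O(n)$. Moreover, $f_z$ is supermodular on all of $\mathcal L^n$. If the oracle also answered outside $\mathcal K$, Theorem 2.3 would find a maximizer $x$ in polynomial time, and $x^\circ$ would be a maximizer in $\mathcal K$.

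## 5 Approximation on complemented lattices

In this section we allow tables of unbounded degree, and obtain the largest gap that is possible on a complemented lattice.

### 5.1 A key system with a threshold

The following argument is modelled on Ajtai's probabilistic construction for approximate majority [1].

**Lemma 5.1** *Fix $0<\mu<1/2$ and $\nu>0$, and let $k=\lfloor\mu n\rfloor$. For all large $n$, there is a key system with $n^{O(1)}$ keys in which*

1. *every set of size at least $2k$ opens all coordinates;*
2. *every set of size at most $k$ opens at most $\nu k$ coordinates.*

**Proof:** Put $\kappa=k/n$, $r=\lceil2\log_2n\rceil$ and $m=\lceil n(2\kappa)^{-r}\rceil=n^{O(1)}$. Give each coordinate $m$ independent random keys, each consisting of the values of $r$ independent uniform elements of $[n]$.

A fixed set of size at least $2k$ fails to open a fixed coordinate with probability at most $(1-(2\kappa)^r)^m\le \exp(-n)$. So property (1) fails with probability at most $n2^n\exp(-n)$.

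A fixed set of size at most $k$ opens each coordinate, independently, with probability at most $m\kappa^r\le2n2^{-r}\le2/n$. Take a union bound over this set and over the set of opened coordinates. Property (2) then fails with probability at most $4^n(2/n)^{\nu k}$. Both failure probabilities tend to zero. $\Box$

### 5.2 The ratio 1/2 is optimal

**Theorem 5.2** *On every complemented lattice there is a $1/2$-approximation algorithm that makes two queries. For each $0<\varepsilon\le1/2$, there are $c>0$ and an infinite family of complemented lattices on which every $(1/2+\varepsilon)$-approximation algorithm makes at least $2^{N^c}$ queries, where $N$ is the size of the table. The lower bound also holds with "semimodular" in place of "complemented".*

**Proof:** If $x'$ is a complement of $x$ and $f\ge0$, then $f(x)\le f(x)+f(x')\le f(\mathbf 0)+f(\mathbf 1)$. So the better of $\mathbf 0$ and $\mathbf 1$ attains ratio $1/2$.

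For the lower bound, put $\delta=\varepsilon/5$. Choose a prime $q\ge1/\delta$ and an integer $\ell\ge1/\delta$. Let $W$ be a point of $V=\mathbb F_q^\ell$, and let the $z_i$ be independent uniform hyperplanes. A subspace $X$ of codimension $r$ satisfies
$$\Pr[X\sqsubseteq z_i]=\frac{q^r-1}{q^\ell-1}\le\frac r\ell\le\delta r, \tag{2}$$
by convexity of $q^r-1$ in $r$. For $X\ne0$, this probability is also at most $1/q\le\delta$.

Let $\pi=\Pr[W\sqsubseteq z_i]$, a positive constant. Take the key system of Lemma 5.1 with $\mu=\pi/8$ and $\nu=\delta/\ell$, and let $\mathcal K$ be its locked power. Since $W$ contains only one point, Lemma 3.2 shows that the table of $\mathcal K$ has size $N=n^{O(1)}$. We verify the conditions of Theorem 3.5 with
$$b=\operatorname{codim},\quad k=\lfloor\pi n/8\rfloor,\quad s=3\delta k,\quad t=2\delta k,\quad\theta=\delta,\quad C=1.$$
Here
$$B_z(x)=\sum_i\bigl(\dim z_i-\dim(x_i\sqcap z_i)\bigr)=b(x)-|\{i:x_i\sqsubseteq z_i\}|, \tag{3}$$
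so condition (2) holds.

**Claim 1.** *If $|S(z)|\ge3k$, then $z$ is admissible.*

All coordinates are open in $z$, so $z\in\mathcal K$. Let $x\in\mathcal L^n$. If $b_z(x)=k$, then $b_z(x^\circ)=k$, because $b_z$ is decreasing and at most $k$. Otherwise $b(x)<k$ or $B_z(x)<k$. In both cases, fewer than $k$ coordinates $j$ have $z_j\not\sqsubseteq x_j$. Hence $|S(x)|\ge2k$, all coordinates are open in $x$, and $x^\circ=x$.

The variable $|S(z)|$ is binomial with mean $\pi n\ge8k$. So condition (1) holds for large $n$.

**Claim 2.** *For $x\in\mathcal K$, we have $\mathbb EA_z(x)\ge\min\{a(x),k\}-2\delta k$ and $\mathbb EB_z(x)\ge\min\{b(x),k\}-\delta k$.*

Let $U$ be the support of $x$. Then $\mathbb EA_z(x)\ge(1-\delta)|U|$, which suffices if $|U|\ge k$. If $|U|<k$, then at most $\delta k/\ell$ coordinates are open in $x$, and every other nonzero coordinate equals the point $W$. Thus $a(x)\le|U|+\delta k$, and the first inequality follows. Formulas (2) and (3) give $\mathbb EB_z(x)\ge(1-\delta)b(x)$, which implies the second.

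This proves condition (3). For admissible $z$, the maximum of $f_z$ on $\mathcal K$ is at least $(2-\varepsilon)k$, and $(1/2+\varepsilon)(2-\varepsilon)>1$. By Lemma 3.4 and Theorem 3.5, a $(1/2+\varepsilon)$-approximation algorithm on $\mathcal K$ makes $2^{\Omega(n)}$ queries. This is at least $2^{N^c}$ for a suitable $c>0$ and all large $n$. Since $\mathcal K$ is semimodular, the last assertion is proved.

Finally, obtain $\mathcal K^+$ by adding one element $o$ with $\mathbf 0\sqsubset o\sqsubset\mathbf 1$, incomparable with all other elements. Then $\mathcal K^+$ is complemented, contains $\mathcal K$ as a sublattice, and has a table of size at most $N+2$. Extend $f_z$ by $f_z(o)=0$. The only new nontrivial supermodular inequalities are $f_z(x)\le f_z(\mathbf 0)+f_z(\mathbf 1)$, and these hold by (1). A query at $o$ carries no information, and the output $o$ has value 0. So the same lower bound holds on $\mathcal K^+$, after decreasing $c$ if necessary. $\Box$

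## 6 Conclusion

We have shown that a small table, even one of bounded degree, does not make supermodular maximization tractable. The examples also show a limit of the approach through closure properties begun in [9]. The inclusion $\mathcal K\to\mathcal L^n$ preserves joins and covers, and the surjection $x\mapsto x^\circ$ from $\mathcal L^n$ onto $\mathcal K$ preserves meets. Thus tractability does not pass from powers of a modular lattice to their subsemilattices or semilattice images, although it does pass to sublattices as in Remark 2.4.

Several questions remain. Is there a superpolynomial lower bound, in the size of the table, for the lattices built in [9] from distributive ones by Mal'tsev products and homomorphic images? Can some constant approximation ratio be attained on all lattices with polynomially many queries? Finally, our constant $D$ is very large, and it would be interesting to know the least degree at which exponential behaviour appears. Background on the lattice constructions involved can be found in [3].
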